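# A supporting-plane proof of convergence for relax-and-split

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Aravkin proved that their relax-and-split (RS) method reduces the average squared stationarity residual at rate $1/k$, even for losses that are not weakly convex. We give a shorter proof, with the same constant. The partially minimized term of the objective is a convex infimum of paraboloids. Subtracting a supporting plane from one of these paraboloids leaves a nonnegative quadratic, whose vertex form gives both the gradient formula and the descent inequality. No smoothing theorem, Lipschitz estimate or cancellation of cross terms is needed. The convex, strongly convex and sharp rates follow in a few more lines. We also show that the bound stated for the trimmed method needs a correction, and prove a corrected version.

## 1. Introduction

Many estimation problems apply an irregular loss to linear measurements. They have the form

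$$\min_x\; h(Ax)+g(x), \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $g$ is convex, and $h$ may be neither smooth nor convex. Zheng and Aravkin (2018), cited below as ZA, proposed the RS method for this class. Their main result is a stationarity rate that requires no convexity of $h$ (Theorem 4 in the arXiv version, whose numbering we use). Our aim is to prove it from as little as possible.

### 1.1 Example

**Example 1 (Phase retrieval).** Take $h(w)=\sum_i\big||w_i|-b_i\big|$ and $g=0$. RS alternates a proximal step on $h$ with a least-squares fit. If $\bar x$ is the fit to $\bar w$, Pythagoras' theorem gives

$$\|\bar w-Ax\|^2=\|\bar w-A\bar x\|^2+\|Ax-A\bar x\|^2 .$$

Refitting therefore lowers the squared misfit by the squared movement of $Ax$. Theorem 1 extends this to every convex $g$.

### 1.2 RS as an Envelope of Paraboloids

Fix $\nu>0$ and define

$$q_x(w):=g(x)+\frac1{2\nu}\|w-Ax\|^2,\qquad g_\nu(w):=\inf_x q_x(w). \tag{2}$$

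RS replaces (1) with

$$\min_w\; p_\nu(w):=h(w)+g_\nu(w) \tag{3}$$

and applies the proximal gradient method to (3). We treat $x$ only as the label of the paraboloid $q_x$. All estimates are made in the variable $w$, in which $q_x$ is exactly quadratic.

**Contributions.**

- We prove the main theorem of ZA in full, including the gradient formula on which it rests, from one formula for a nonnegative quadratic.
- We deduce their other three rates for the same algorithm, without the restriction $g=0$ that two of them carry.
- We give a counterexample to their trimmed bound as stated, and a corrected bound.

### 1.3 Related Work

The main theorem rests on two facts: a formula for $\nabla g_\nu$ and a descent inequality. ZA prove them separately. For the first, they form the image of $g$ under $A$, pass to its closure by a relative-interior argument, and invoke the smoothness theorem for Moreau envelopes. For the second, they expand the objective and cancel cross terms against a subgradient inequality for $g$.

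The closest earlier argument is the proof of Proposition 2.1 of Mairal (2013). A nonnegative surrogate error $e$ with $L$-Lipschitz gradient satisfies $\|\nabla e\|^2\le 2Le$, by the descent lemma. With $e=q_x-g_\nu$ this yields the rate of ZA, but one must first show that $g_\nu$ is smooth and that $\nabla e$ is $1/\nu$-Lipschitz. Our change is to subtract a supporting plane of $g_\nu$ instead of $g_\nu$ itself. The error is then an explicit quadratic, and differentiability of $g_\nu$ becomes a conclusion. Subtracting a tangent and minimizing is familiar from the proof of cocoercivity (Nesterov, 2004, Theorem 2.1.5). Squeezing is the classical way to differentiate a Moreau envelope (see Rockafellar and Wets, 1998, Theorem 2.26).

Another short route treats RS as alternating minimization. Inequality (5) below is a three-point property in the sense of Csiszár and Tusnády (1984); see also Léger and Aubin-Frankowski (2023). For quadratic couplings it is known, and appears for instance in Häusner et al. (2026). On that route, $g_\nu$ must still be differentiated to identify the algorithm and its residual. Table 1 compares the ingredients.

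| Route | Gradient formula | Descent inequality |
|---|---|---|
| ZA | image function, closure, Moreau envelope theorem | subgradient inequality for $g$, cross terms |
| Surrogate error | needed beforehand, with a Lipschitz bound | Lipschitz bound for $\nabla e$, descent lemma |
| Three-point property | separate argument | optimality in $x$, generalized strong convexity |
| This paper | formula (10) at $x=\bar x$ | formula (10) at $w=\bar w$ |

*Table 1: Ingredients of four routes to the main theorem. All end with the same telescoping sum.*

Gratton and Toint (2026) give a short proof of a related rate for the difference-of-convex algorithm. They assume that both components are convex and differentiable, which excludes losses such as that of Example 1.

For convex $h$, we use the standard telescoping of distances (Beck and Teboulle, 2009). A better constant than that of ZA is known in this case (Teboulle and Vaisbourd, 2023), and finite termination at sharp minima is a classical phenomenon (Burke and Ferris, 1993). We claim no new rates.

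### 1.4 Road map

Section 2 lists the background facts. Section 3 states the results for RS, and Section 4 treats trimming. The proofs are in Appendix A, where Section A.1 is the entire proof of the main theorem.

## 2. Notation and Preliminaries

**Functions.** Norms are Euclidean. The functions $g$ and $h$ take values in $\mathbb R\cup\{+\infty\}$ and are not identically $+\infty$. We write $x_\nu(w):=\operatorname{argmin}_x q_x(w)$ and $p_\nu^*:=\inf p_\nu$.

**Supporting Planes.** Minimizing a jointly convex function over one variable gives a convex function. A finite convex function on $\mathbb R^m$ has, at each point, an affine minorant that agrees with it there (Rockafellar, 1970, Theorems 5.7 and 23.4). These are the only outside results used for the main theorem.

**Subdifferentials.** A vector $s$ is a Fréchet subgradient of $\varphi$ at $z$ if $\varphi(z)$ is finite and

$$\varphi(z')\ge\varphi(z)+\langle s,z'-z\rangle+o(\|z'-z\|).$$

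The limiting subdifferential $\partial\varphi(z)$ contains all such vectors, and is the usual subdifferential when $\varphi$ is convex. The definition immediately gives *Fermat's rule*: if $\psi$ is differentiable and $z$ minimizes $\varphi+\psi$, then $0\in\partial\varphi(z)+\nabla\psi(z)$.

**Proximal Mapping.** We set $\operatorname{prox}_{\nu h}(y):=\operatorname{argmin}_w\{h(w)+\frac1{2\nu}\|w-y\|^2\}$. This set may contain several points.

## 3. Convergence Analysis for RS

### 3.1 The Proximal Gradient Step

Starting from $w^0$, Algorithm 1 of ZA computes

$$w^{k}\in\operatorname{prox}_{\nu h}\big(w^{k-1}-\nu\nabla g_\nu(w^{k-1})\big),\qquad k\ge1. \tag{4}$$

The next result contains all that we need to know about $g_\nu$.

**Theorem 1.** *Let $g$ be convex, let $g_\nu$ be finite, and let $\bar x\in x_\nu(\bar w)$. Then $g_\nu$ is differentiable at $\bar w$ with $\nabla g_\nu(\bar w)=\frac1\nu(\bar w-A\bar x)$, and*

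$$g_\nu(\bar w)+\frac1{2\nu}\|A(x-\bar x)\|^2\le q_x(\bar w)\qquad\text{for all }x. \tag{5}$$

*Proof.* See Appendix A.1. ∎

As in ZA, each $w^k$ is accompanied by a point $x^k\in x_\nu(w^k)$. By Theorem 1, the argument of the proximal mapping in (4) is $Ax^{k-1}$. So (4) says that

$$w^k\ \text{ minimizes }\ M_k:=h+q_{x^{k-1}}. \tag{6}$$

### 3.2 Rates

**Definition (Stationarity measure).** Following ZA, let

$$T_\nu(w):=\inf\{\|s\|^2: s\in\partial h(w)+\nabla g_\nu(w)\}.$$

#### 3.2.1 General Case

**Assumption 1.** $g$ is convex, $g_\nu$ is finite, and $p_\nu^*>-\infty$.

The hypotheses of ZA imply this assumption. Their prox-boundedness condition on $h$ serves to make the step (4) possible. Our results hold for every run of the method and every choice of minimizers, and $h$ need not be separable.

**Theorem 2 (ZA, Theorem 4).** *Under Assumption 1, put $s^k:=\frac1\nu A(x^{k-1}-x^k)$. For every $k\ge1$,*

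$$s^k\in\partial h(w^k)+\tfrac1\nu(w^k-Ax^k),\qquad 0\in\partial g(x^k)+\tfrac1\nu A^\top(Ax^k-w^k), \tag{7}$$

*and*

$$\frac1k\sum_{i=1}^kT_\nu(w^i)\le\frac1k\sum_{i=1}^k\|s^i\|^2\le\frac{2}{\nu k}\,\big[p_\nu(w^0)-p_\nu^*\big]. \tag{8}$$

Like the original, this statement presupposes that the points $x^k$ exist. Appendix A.3 shows that the rate for $T_\nu$ holds even when they do not.

#### 3.2.2 Convex Case

For the rest of Section 3, Assumption 1 stays in force, $w^*$ is a minimizer of $p_\nu$, and $r_k:=\|w^k-w^*\|$.

**Assumption 2.** $h$ is convex.

**Theorem 3 (ZA, Theorem 5).** *Under Assumption 2, for every $k\ge1$,*

$$p_\nu(w^k)-p_\nu^*\le\frac{r_0^2}{2\nu(k+1)}.$$

#### 3.2.3 Strongly Convex Case

**Assumption 3.** $h-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$.

**Theorem 4 (ZA, Theorem 7, when $g=0$).** *Under Assumption 3, $r_k^2\le r_{k-1}^2/(1+\alpha\nu)$ for every $k\ge1$.*

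#### 3.2.4 Sharp Minima Case

**Assumption 4.** $h$ is convex, and there is $\alpha>0$ with $p_\nu(w)-p_\nu^*\ge\alpha\|w-w^*\|$ for all $w$ near $w^*$.

**Theorem 5.** *Under Assumption 4, for every $k\ge1$,*

$$r_k\le\max\{0,\;r_{k-1}-\alpha\nu\}\le\min\Big\{r_{k-1},\;\frac{r_{k-1}^2}{4\alpha\nu}\Big\}.$$

This contains the local quadratic rate in Theorem 9 of ZA. It also shows that RS reaches $w^*$ within $\lceil r_0/(\alpha\nu)\rceil$ steps.

## 4. Trimmed Models

Let $H(w)=(h_1(w_1),\dots,h_m(w_m))$ with real-valued $h_i$, and let $\triangle_\tau=\{v\in[0,1]^m:\sum_iv_i=\tau\}$. Trimmed RS minimizes

$$p^t_\nu(w,v):=\langle v,H(w)\rangle+g_\nu(w)$$

over $w$ and $v\in\triangle_\tau$. Given $w^0$, $v^0\in\triangle_\tau$ and $\gamma>0$, it computes

$$w^k\in\operatorname{prox}_{\nu\langle v^{k-1},H\rangle}(Ax^{k-1}),\qquad v^k=\operatorname{proj}_{\triangle_\tau}\big(v^{k-1}-\gamma H(w^k)\big).$$

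Theorem 11 of ZA bounds a stationarity measure at $(w^k,v^k)$ by the decrease of $p_\nu^t$ in step $k$. That measure is at least

$$\frac\nu2\operatorname{dist}^2\Big(0,\ \prod_i v_i^k\,\partial h_i(w_i^k)+\nabla g_\nu(w^k)\Big). \tag{9}$$

However, $w^k$ is computed with the old weights $v^{k-1}$, and the bound can fail for the new ones.

**Example 2.** Let $A=(1,1)^\top$, $g=0$, $\nu=\gamma=\tau=1$, and

$$h_1(t)=5+\big||t|-1\big|,\qquad h_2(t)=4\big||t|-2\big|.$$

Start from $w^0=(1,1)$ and $v^0=(1,0)$. Then $w^1=(1,1)$, $H(w^1)=(5,4)$ and $v^1=(\frac12,\frac12)$, so the objective decreases by $\frac12$. Since $\nabla g_\nu(w^1)=0$ and $v_2^1h_2'(1)=-2$, the quantity (9) is at least $2$.

The bound is valid when the residual in $w$ uses the old weights. Below, $N(v)$ is the normal cone to $\triangle_\tau$ at $v$.

**Theorem 6.** *Let $g$ be convex and $g_\nu$ finite. Put $s^k=\frac1\nu A(x^{k-1}-x^k)$ and $d^k=\frac1\gamma(v^{k-1}-v^k)$. Then, for every $k\ge1$,*

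$$s^k\in\partial\langle v^{k-1},H\rangle(w^k)+\nabla g_\nu(w^k),\qquad d^k\in H(w^k)+N(v^k),$$

*and*

$$\frac\nu2\|s^k\|^2+\gamma\|d^k\|^2\le p^t_\nu(w^{k-1},v^{k-1})-p^t_\nu(w^k,v^k).$$

If $p_\nu^t$ is bounded below, summing gives a $1/k$ rate for the average of the left side.

## 5. Discussion

The main theorem needs no Lipschitz estimate for $\nabla g_\nu$, because the constant $1/\nu$ is already present as the curvature of the paraboloids. Convexity of $g$ is used once, to place a supporting plane beneath their envelope. The estimates see $A$ only through the positions $Ax$ of the vertices, which explains why no norm or condition number of $A$ appears in the constant.

## References

- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.
- J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 31:1340–1359, 1993.
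- I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237, 1984.
- S. Gratton and Ph. L. Toint. Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.
- P. Häusner, J. Rudzusika, J. Sjölund and O. Öktem. Learning inexact alternating minimization for convex problems with quadratic coupling. arXiv:2611.12544, 2026.
- F. Léger and P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv:2305.04917, 2023.
- J. Mairal. Optimization with first-order surrogate functions. *ICML*, 2013. arXiv:1305.3120.
- Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
- M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.*, 201:63–96, 2023.
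- P. Zheng and A. Aravkin. Relax-and-split method for nonsmooth nonconvex problems. arXiv:1802.02654, 2018.

## Appendix A. Proofs of Sections 3 and 4

### A.1 The Main Theorem

**Proof of Theorem 1.** Since $q_x(w)$ is jointly convex, $g_\nu$ is convex. Let $\ell\le g_\nu$ be affine, with slope $u$ and $\ell(\bar w)=g_\nu(\bar w)$. Inequality (5) is trivial if $g(x)=+\infty$. Otherwise $q_x-\ell$ is a nonnegative quadratic with Hessian $I/\nu$, and its gradient vanishes at $Ax+\nu u$. Its vertex form is therefore

$$q_x(w)-\ell(w)=c_x+\frac1{2\nu}\|w-Ax-\nu u\|^2,\qquad c_x\ge0. \tag{10}$$

The left side is zero at $(\bar x,\bar w)$, so $c_{\bar x}=0$ and $\nu u=\bar w-A\bar x$. Setting $w=\bar w$ in (10) now gives (5). Setting $x=\bar x$ gives

$$\ell\le g_\nu\le q_{\bar x}=\ell+\frac1{2\nu}\|\cdot-\bar w\|^2, \tag{11}$$

so $g_\nu$ is differentiable at $\bar w$ with gradient $u$. ∎

**Proof of Theorem 2.** Fermat's rule for (6) reads $0\in\partial h(w^k)+\frac1\nu(w^k-Ax^{k-1})$. Adding $s^k$ gives the first inclusion in (7), and hence $T_\nu(w^k)\le\|s^k\|^2$. The second inclusion is Fermat's rule for $x^k\in x_\nu(w^k)$. By (5) with $(\bar x,\bar w,x)=(x^k,w^k,x^{k-1})$, and then by (6),

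$$p_\nu(w^k)+\frac\nu2\|s^k\|^2\le M_k(w^k)\le M_k(w^{k-1})=p_\nu(w^{k-1}). \tag{12}$$

Summing over the first $k$ steps and using $p_\nu(w^k)\ge p_\nu^*$ gives (8). ∎

### A.2 The Remaining Rates

Write $\delta_k:=p_\nu(w^k)-p_\nu^*\ge0$.

**Lemma 7.** *If $h-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$, then for $k\ge1$ we have $\delta_k\le\|s^k\|\,r_k$ and*

$$2\nu\delta_k+\nu^2\|s^k\|^2+(1+\mu\nu)\,r_k^2\le r_{k-1}^2. \tag{13}$$

**Proof.** By (7), $s^k$ is a subgradient of the convex function $p_\nu$ at $w^k$, which gives the first claim. The function $M_k$ is $(\mu+1/\nu)$-strongly convex and is minimized at $w^k$. Also, (11) at $w^{k-1}$ gives $M_k\le p_\nu+\frac1{2\nu}\|\cdot-w^{k-1}\|^2$. Hence

$$M_k(w^k)+\frac{1+\mu\nu}{2\nu}r_k^2\le M_k(w^*)\le p_\nu^*+\frac{r_{k-1}^2}{2\nu}.$$

Insert the first inequality of (12) and multiply by $2\nu$. ∎

**Proof of Theorem 3.** By (12), $\delta_i\ge\delta_k$ for $i\le k$. Summing (13) with $\mu=0$ gives

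$$r_0^2\ge2\nu k\,\delta_k+\nu^2\|s^k\|^2+r_k^2\ge2\nu k\,\delta_k+2\nu\|s^k\|r_k\ge2\nu(k+1)\,\delta_k.\qquad∎$$

**Proof of Theorem 4.** Take $\mu=\alpha$ in (13) and drop the first two terms. ∎

**Proof of Theorem 5.** Convexity along rays from $w^*$ extends the sharpness inequality to all $w$. If $r_k>0$, then $\alpha r_k\le\delta_k\le\|s^k\|r_k$, so $\|s^k\|\ge\alpha$. Now (13) with $\mu=0$ gives $(r_k+\alpha\nu)^2\le r_{k-1}^2$. This proves the first inequality. The second follows from $r-a\le r^2/(4a)$ for $a>0$. ∎

**Proof of Theorem 6.** The proofs of (7) and (12) concern a single step and do not use $p_\nu^*$. Applied to $h=\langle v^{k-1},H\rangle$, they give the inclusion for $s^k$ and

$$\tfrac\nu2\|s^k\|^2\le p_\nu^t(w^{k-1},v^{k-1})-p_\nu^t(w^k,v^{k-1}).$$

Optimality of the projection means $d^k-H(w^k)\in N(v^k)$. Pairing this vector with $v^{k-1}-v^k=\gamma d^k$ gives

$$\gamma\|d^k\|^2\le\langle H(w^k),v^{k-1}-v^k\rangle=p_\nu^t(w^k,v^{k-1})-p_\nu^t(w^k,v^k).$$

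Add the two inequalities. ∎

### A.3 Two Complements

Neither remark is used above.

**Unattained subproblems.** Formula (10) does not require a minimizer $\bar x$. Choose $x_j$ with $q_{x_j}(\bar w)\to g_\nu(\bar w)$. By (10), $c_{x_j}\to0$ and $Ax_j\to y(\bar w):=\bar w-\nu u$. Thus $q_{x_j}$ converges pointwise to

$$Q_{\bar w}:=\ell+\frac1{2\nu}\|\cdot-\bar w\|^2,$$

a paraboloid with vertex $y(\bar w)$. So (11) holds with $Q_{\bar w}$ in place of $q_{\bar x}$, and $u=\nabla g_\nu(\bar w)$.

Formula (10), based at any other point $w$, gives $q_{x_j}(w)\ge g_\nu(w)+\frac1{2\nu}\|y(w)-Ax_j\|^2$. In the limit,

$$g_\nu(w)+\frac1{2\nu}\|y(w)-y(\bar w)\|^2\le Q_{\bar w}(w). \tag{14}$$

Replace $Ax^k$, $q_{x^k}$ and (5) by $y(w^k)$, $Q_{w^k}$ and (14). The proof of Theorem 2 then gives (8) and the first inclusion in (7).

**Lipschitz continuity.** Put $\Delta=\nabla g_\nu(w)-\nabla g_\nu(\bar w)$. Adding (14) to its copy with $w$ and $\bar w$ exchanged gives $\nu\|\Delta\|^2\le\langle\Delta,w-\bar w\rangle$. Hence $\nabla g_\nu$ is $1/\nu$-Lipschitz. Together with Theorem 1 above, this recovers all of Theorem 1 of ZA.
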